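\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\ind}{\mathbf{1}}

\title[Sharp limits of the exponential formula]
{Optimal investment-consumption and life insurance under real interest rate risk. Sharp limits of the exponential formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the investment, consumption and life insurance problem of a wage earner with large wealth $x$. The real rate follows a Heath--Jarrow--Morton model with bounded jumps, finitely many assets with a full-rank volatility matrix are traded, and the coefficients are deterministic and continuous. For exponential utility, write the value as $-e^{-G(x)}$. The backward stochastic differential equation approach looks for an affine $G$. We show that $G(x)=O((\ln x)^2)$ unless every real zero coupon bond can be superhedged instant by instant. If the jumps have finite variation and the asset jumps satisfy a two-sidedness condition, then $G(x)$ is asymptotic to an explicit multiple of exactly one of $x$, $(\ln x)^2$ and $\ln x\,\ln\ln x$. All three cases occur, and neither of these two hypotheses can be dropped. The same constants govern the power utility value as risk aversion tends to infinity.
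\end{abstract}

\maketitle

\section{Introduction}

A wage earner who plans consumption and life insurance over many years is exposed to the real interest rate, and can hedge it only with the assets that are traded. The planning problem goes back to Richard \cite{Richard}; see also Pliska and Ye \cite{Pliska}. Guambe and Kufakunesu \cite{GK} pose it in a Heath--Jarrow--Morton model with jumps, where one trades a real money account, one real zero coupon bond, an inflation-linked money account and a share. For the utility $-e^{-\delta x}$, their Theorem 3.1 states that the value is
\begin{equation}\label{formula}
V(x)=-\exp(-\delta(x-Y(0))),
\end{equation}
where $Y$ solves a backward stochastic differential equation (BSDE) with jumps. Their method follows Cheridito and Hu \cite{CH}, who prove, for a constant interest rate, that
$$
G(x):=-\ln(-V(x))
$$
is affine. The generator in \cite{GK}, however, still contains the wealth process. So \eqref{formula} leaves open how $V$ depends on $x$, and whether some corrected formula with an affine exponent could hold, even approximately.

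In this paper, we answer this question for deterministic continuous coefficients, bounded jumps and any finite number of assets with a full-rank volatility matrix. The answer involves two constants, each obtained from a family of finite-dimensional convex problems. The first, $\Sigma^2$, is the largest Brownian variance that must be left unhedged in order to cover all the jumps of a real bond. The second, $\Pi$, is the largest price of superhedging a real bond against one jump. We prove that
$$
\lim_{x\to\infty}\frac{G(x)}{(\ln x)^2}=\frac1{2\Sigma^2}\in[0,\infty].
$$
If the jumps have finite variation and the asset jumps are two-sided (condition (B) below), exactly one of the following cases holds:
$$
\begin{array}{lll}
\Sigma=0: & G(x)\sim\delta x/\bar A,\\[2pt]
0<\Sigma<\infty: & G(x)\sim(\ln x)^2/(2\Sigma^2),\\[2pt]
\Pi>1: & G(x)\sim\ln x\,\ln\ln x/\ln\Pi.
\end{array}
$$
Here $\bar A$ is the superhedging price of a life annuity, which we compute. All three cases occur in the market of \cite{GK}. In particular, one Poisson source of arbitrarily small intensity, which produces no jump in any traded price, can reduce $G$ from linear growth to $\ln x\,\ln\ln x$. When the amounts invested are bounded, as \cite{GK} assumes, $G(x)=O((\ln x)^2)$ whenever the real rate has a Brownian part. We also bound the consumption and legacy of any optimal strategy. For power utility, we find the growth in risk aversion of the exponent in \cite[Theorem 3.3]{GK}; it is exponential in the third case.

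The closest earlier results that we know concern the linear case. The affine structure of \cite{CH} survives random interest rates when an annuity is traded, as in Weston and \v{Z}itkovi\'c \cite{WZ}. High risk aversion limits are found by Wachter \cite{Wachter} in complete markets, and by Nutz \cite{Nutz} in incomplete markets with zero interest and bounded utility weights. Delbaen {\it et al.} \cite{six} show that exponential indifference prices tend to the superhedging price. Limits of this kind give no growth rate when that price is infinite, as it is in our last two cases. Related effects of return risk appear in Frolova, Kabanov and Pergamenshchikov \cite{FKP}, where it destroys the exponential decay of ruin probabilities, and in Ma and Toda \cite{MT}, where it can make the asymptotic propensity to consume vanish under power utility.

Several of our tools are classical. Lemma \ref{dual} is a form of the entropy bound underlying \cite{six}. The duality between shortfall probabilities and power utility is used for long horizons by Pham \cite{Pham} and by Hata, Nagai and Sheu \cite{HNS}. The scales $L^2$ and $L\ln L$, with $L=\ln x$, are those of Gaussian tails and of infinitely divisible tails with bounded jumps (Sato \cite[Section 26]{Sato}). Our contribution is to determine which scale, and which constant, remains after the best dynamic hedge.

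Section 2 sets up the model. Section 3 gives two general bounds, then treats the exponential and the power utility, and ends with examples. Section 4 concludes.

\section{Model formulation}

Fix $T<\infty$ and a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions. It carries a multidimensional Brownian motion $W$ and an independent Poisson random measure $N$ with intensity $dt\,\nu(dz)$ and compensated measure $\tilde N$. The marks $z\ne0$ lie in a Euclidean space, $\nu$ has bounded support, and $\int|z|^2\nu(dz)<\infty$. Put
$$
E:=\operatorname{supp}\nu\cup\{0\},\qquad \Delta:=\{(t,s):0\le t\le s\le T\}.
$$
The real forward rate is
$$
f_r(t,s)=f_r(0,s)+\int_0^t\alpha_r(t',s)dt'+\int_0^t\sigma_r(t',s)dW(t')+\int_0^t\!\int\gamma_r(t',s,z)\tilde N(dt',dz),
$$
and the money account earns $r(t)=f_r(t,t)$. There are $d\ge0$ risky assets, with excess returns
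$$
d\hat S(t)=\hat\mu(t)dt+\hat\sigma(t)dW(t)+\int\hat\gamma(t,z)\tilde N(dt,dz).
$$
Let $\lambda$ be the force of mortality, $\eta$ the premium insurance ratio and $\varrho$ the discount rate. The following is assumed throughout.

\medskip
\noindent{\bf (A)} The functions $f_r(0,\cdot),\alpha_r,\sigma_r,\gamma_r,\hat\mu,\hat\sigma,\hat\gamma,\lambda,\eta,\varrho$ are deterministic and continuous in $(t,s,z)\in\Delta\times E$. Moreover, $\lambda,\eta>0$, $|\gamma_r|+|\hat\gamma|\le C|z|$, and $\hat\sigma(t)$ has rank $d$ for every $t$.
\medskip

The letter $C$ denotes positive constants which may change from line to line. They never depend on wealth or, for power utility, on risk aversion. We write $\hat\sigma^+:=\hat\sigma^\top(\hat\sigma\hat\sigma^\top)^{-1}$.

The real zero coupon bond of maturity $s$, which need not be traded, has volatility and relative jump
$$
b(t,s):=-\int_t^s\sigma_r(t,s')ds',\qquad
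\beta(t,s,z):=\exp\Bigl(-\int_t^s\gamma_r(t,s',z)ds'\Bigr)-1.
$$
Let $D(s):=\exp(-\int_0^s(r+\eta)dt)$. The stochastic Fubini theorem gives
\begin{equation}\label{D}
D(s)=D_0(s)M_s(s),\qquad
M_s:=\mathcal E\Bigl(\int_0^\cdot b(t,s)dW+\int_0^\cdot\!\int\beta(t,s,z)\tilde N(dt,dz)\Bigr),
\end{equation}
where $\mathcal E$ is the stochastic exponential and $D_0(s)=\E D(s)$ is positive and continuous.

A strategy consists of the amounts $\theta$ held in the risky assets, the consumption rate $c$ and the premium rate $p$. They are predictable, with $\int_0^T(|\theta|^2+|c|+|p|)dt<\infty$ a.s. The wealth satisfies
$$
dX=(rX-c-p)dt+\theta\,d\hat S,\qquad X(0)=x>0,
$$
and the legacy is $\ell=X+p/\eta$. We may use $\ell$ as a control in place of $p$, and then
\begin{equation}\label{wealth}
D(t)X(t)+\int_0^tD(c+\eta\ell)ds=x+\int_0^tD\theta\,d\hat S.
\end{equation}
As in \cite{GK}, admissible strategies must satisfy $X\ge0$, and the criterion is
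$$
J=\E\Bigl[\int_0^Te^{-\int_0^s(\varrho+\lambda)dt}\bigl(U(c(s))+\lambda(s)U(\ell(s))\bigr)ds+e^{-\int_0^T(\varrho+\lambda)dt}U(X(T))\Bigr].
$$
We impose no other constraint, except in Corollary \ref{compact}.

It is convenient to treat $c$, $\ell$ and $X(T)$ as one payment stream $\Phi$. Its index set $\mathbb T$ is the disjoint union of two copies of $[0,T)$ and the point $T$. Give these three parts the measures $ds$, $\eta(s)ds$ and a unit mass, and call the resulting measure $m$. Then
$$
J=\E\int_{\mathbb T}w(s)U(\Phi(s))\,m(ds),\qquad C^{-1}\le w\le C.
$$
For $U(x)=-e^{-\delta x}$, $\delta>0$, we write $\sup J=-e^{-G(x)}$. For $U(x)=x^\kappa/\kappa$ with $\kappa=-R<0$ (and $U=-\infty$ on $(-\infty,0]$), scaling gives
\begin{equation}\label{Y}
\sup J=\frac{x^\kappa}{\kappa}e^{Y_R},\qquad e^{Y_R}:=\inf_{X(0)=1}\E\int w\,\Phi^{-R}dm.
\end{equation}
Thus $Y_R$ is the number that \cite[Theorem 3.3]{GK} represents as the initial value of a BSDE.

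The market of \cite{GK} has $d=3$ and $W=(W_r,W_I,W_S)$, and only $W_r$ enters $f_r$. The price index has volatility $\sigma_I$ and jumps $\gamma_I$, and the share has $\sigma_S$ and $\gamma_S$. The traded bond matures at $T$, so its volatility $b(t,T)$ vanishes there. We therefore replace the amounts $(\theta_1,\theta_2,\theta_3)$ of \cite{GK} by $((T-t)\theta_1,\theta_1+\theta_2,\theta_3)$. Square integrability in these units is a weaker requirement than in the original ones. We obtain
\begin{equation}\label{GKmarket}
\hat\sigma=\operatorname{diag}\Bigl(\frac{b(t,T)}{T-t},\sigma_I,\sigma_S\Bigr),\qquad
\hat\gamma=\Bigl(\frac{(1+\gamma_I)\beta(t,T,z)}{T-t},\gamma_I,\gamma_S\Bigr).
\end{equation}
These functions and $\hat\mu$ extend continuously to $t=T$, and the rank condition holds if $\sigma_r,\sigma_I,\sigma_S>0$. We use the exact relative jump $\beta$ given by It\^o's formula, where \cite{GK} writes $\ln(1+\beta)$.

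\section{Sharp bounds for optimal investment, consumption and insurance}

We first define the two constants. For $(t,s)\in\Delta$, let
\begin{align*}
v(t,s)&:=\inf\bigl\{|b(t,s)-\hat\sigma(t)^\top\pi|^2:\ \pi\in\mathbb R^d,\ \langle\pi,\hat\gamma(t,z)\rangle\ge\beta(t,s,z)\ \text{on }E\bigr\},\\
\Pi(t,s)&:=\inf\bigl\{a:\ a+\langle\vartheta,\hat\gamma(t,z)\rangle\ge1+\beta(t,s,z)\ \text{on $E$, for some }\vartheta\in\mathbb R^d\bigr\},
\end{align*}
with $\inf\emptyset=\infty$. For $u\in[0,T)$, put
$$
\Sigma_u^2:=\sup_{u\le s\le T}\int_u^sv(t,s)dt,\qquad
\Pi_u:=\sup_{u\le t\le s\le T}\Pi(t,s),\qquad \Sigma:=\Sigma_0,\quad\Pi:=\Pi_0.
$$
Taking $z=0$ and $\vartheta=0$ in turn shows that $1\le\Pi\le\max(1+\beta)$. Some statements require the asset jumps to be two-sided, in the following sense.

\medskip
\noindent{\bf (B)} There is a subspace $\mathcal L\subset\mathbb R^d$ containing every $\hat\gamma(t,z)$ such that, for each $t$ and each nonzero $\vartheta\in\mathcal L$, we have $\langle\vartheta,\hat\gamma(t,z)\rangle<0$ for some $z\in E$.
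\medskip

This holds with $\mathcal L=\{0\}$ when the traded prices are continuous.

We shall approximate $v$ by
\begin{equation}\label{vn}
v_n(t,s):=\min_{\pi}\Bigl\{|b-\hat\sigma^\top\pi|^2+n\int_{|z|>1/n}\bigl((\beta-\langle\pi,\hat\gamma\rangle)^+\bigr)^2\nu(dz)\Bigr\}.
\end{equation}
The objective is continuous and uniformly strongly convex in $\pi$, so $v_n$ and the minimizer $\pi_n$ are continuous on $\Delta$. Clearly $v_n\le v_{n+1}\le v$. If $\lim v_n(t,s)<\infty$, the sequence $\pi_n(t,s)$ is bounded. Each of its limit points satisfies $\langle\pi,\hat\gamma\rangle\ge\beta$ $\nu$-a.e., and hence on $E$. It follows that $v_n\uparrow v$. Where $v<\infty$, it also follows that $\pi_n$ converges to the unique minimizer $\pi^*$ in the definition of $v$. We set $\pi^*=0$ elsewhere, so that $\pi^*$ is Borel.

In particular, $v$ is lower semicontinuous. Thus $\Sigma=0$ if and only if $v\equiv0$. In that case $\hat\sigma^\top\pi^*=b$, and we define
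\begin{equation}\label{Abar}
\bar P(s):=D_0(s)\exp\int_0^s\Bigl[\int(\langle\pi^*,\hat\gamma\rangle-\beta)\,\nu(dz)-\langle\pi^*,\hat\mu\rangle\Bigr]dt,\qquad
\bar A:=\int\bar P\,dm.
\end{equation}
Here $\bar A\in(0,\infty]$, and $\bar A<\infty$ if $\int|z|\nu(dz)<\infty$.

Our first general bound comes from funding each payment with a separate account.

\begin{lemma}\label{primal}
Let $\pi:\Delta\to\mathbb R^d$ be Borel, with $\sup_s\int_0^s|\pi(t,s)|^2dt<\infty$ and $\inf(1+\langle\pi,\hat\gamma\rangle)>0$. Put
$$
F_s:=\mathcal E\Bigl(\int_0^\cdot\pi(t,s)d\hat S(t)\Bigr),\qquad y:=\ln\frac{1+\beta}{1+\langle\pi,\hat\gamma\rangle}.
$$
For every probability density $g$ on $(\mathbb T,m)$, some admissible strategy pays $\Phi(s)=xg(s)F_s(s)/D(s)$. Moreover,
\begin{equation}\label{Ybound}
Y_R\le C(1+R)+\sup_s\int_0^s\Bigl[\frac{R^2}2|b-\hat\sigma^\top\pi|^2+\int(e^{Ry}-1-Ry)\nu(dz)\Bigr]dt.
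\end{equation}
Finally, for all $x,R>0$,
\begin{equation}\label{link}
G(x)+Y_R\ge R\ln(e\delta x/R).
\end{equation}
\end{lemma}

\begin{proof}
The second moments of $F_s(t)$ are bounded on $\Delta$, so $\sup_s\E\int_0^sF_s(t)^2|\pi(t,s)|^2dt<\infty$. Take jointly measurable versions, and set
$$
D(t)\theta(t):=x\int_{s\ge t}F_s(t-)\pi(t,s)g(s)m(ds).
$$
The moment bound permits the use of the stochastic Fubini theorem \cite[Chapter IV]{Protter}, which gives
$$
x+\int_0^tD\theta\,d\hat S=x\int F_s(t\wedge s)g(s)m(ds).
$$
This is \eqref{wealth} with the stated payments and with $D(t)X(t)=x\int_{s>t}F_s(t)g(s)m(ds)\ge0$ for $t<T$.

By \eqref{D}, the variable $\ln(D(s)/F_s(s))$ equals
$$
\int_0^s(b-\hat\sigma^\top\pi)dW+\int_0^s\!\int y\,\tilde N(dt,dz)
$$
plus a deterministic term. That term is bounded in $s$, because $|\ln(1+a)-a|\le Ca^2$ when $1+a$ is bounded away from zero. Take $g$ constant. The exponential formulas for Gaussian and Poisson integrals now give \eqref{Ybound}.

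For \eqref{link}, apply the inequality $e^{-\delta a}\le(R/(e\delta))^Ra^{-R}$, valid for $a>0$, to each payment.
\end{proof}

The opposite bounds come from changes of measure. A {\it kernel} is a pair of bounded predictable processes $q(t)$ and $\psi(t,z)\ge-1$ such that $\psi$ vanishes outside a fixed set of marks of finite $\nu$-measure, and
\begin{equation}\label{kernel}
\hat\mu+\hat\sigma q+\int\hat\gamma\psi\,\nu(dz)=0.
\end{equation}
One kernel is $(q_0,0)$, where $q_0:=-\hat\sigma^+\hat\mu$. Given a kernel, let
$$
Z:=\mathcal E\Bigl(\int q\,dW+\iint\psi\,d\tilde N\Bigr),\qquad d\Q:=Z(T)d\mathbb P.
$$
Here and below, the stochastic exponential of a martingale with bounded predictable quadratic variation is a true martingale. By Girsanov's theorem for absolutely continuous measures \cite[Section III.3]{JS}, $W^\Q:=W-\int q\,dt$ is a $\Q$-Brownian motion and $N$ has $\Q$-compensator $(1+\psi)\nu(dz)dt$. Hence $\hat S$ is a $\Q$-martingale. Also, $\ln Z(s)=\Theta(s)+\int_0^sq\,dW^\Q$ holds $\Q$-a.s., where
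$$
\Theta(s):=\frac12\int_0^s|q|^2dt+\int_0^s\!\int\ln(1+\psi)N(dt,dz)-\int_0^s\!\int\psi\,\nu(dz)dt.
$$
For a deterministic kernel and $u\le s$,
\begin{equation}\label{growth}
\EQ\Bigl[\frac{M_s(s)}{M_s(u)}\Bigm|\mathcal F_u\Bigr]=\exp\int_u^s\Bigl[\langle q,b(t,s)\rangle+\int\psi\,\beta(t,s,z)\nu(dz)\Bigr]dt.
\end{equation}

Consider an admissible strategy with exponential utility $J\ge-1$. For $u\in[0,T)$, $j\in\{0,1\}$ and an $\mathcal F_u$-measurable $\chi$ with values in $[0,1]$, put
\begin{equation}\label{Lambda}
\Lambda:=-\ln\E\Bigl[\chi\int_{s\ge u}e^{-\delta\Phi}D^{-j}dm\Bigr],\qquad
A:=\EQ\Bigl[\chi\int_{s\ge u}D\,dm\Bigr].
\end{equation}
When $u=j=0$ and $\chi=1$, we have $-\ln(-J)\le\Lambda+C$. A nonnegative bound on $\Lambda$ that is uniform in the strategy is then a bound on $G$, up to an additive constant. The other choices of $u,j,\chi$ are needed only for Theorem \ref{policy}. If $A>0$, let $\Eh$ denote expectation under the probability on $\Omega\times\{s\ge u\}$ with density $\chi D/A$ relative to $\Q\otimes m$.

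\begin{lemma}\label{dual}
Suppose that the kernel equals $(q_0,0)$ on $(0,u]$. Let $K\ge1$ be an upper bound for $\ln(1/A)$ and for $|q|+\int|z||\psi|\nu(dz)$. Then every measurable process $H$ satisfies
\begin{equation}\label{jensen}
\Eh H\le CK+\frac12\sup_s\ln\EQ e^{2H(s)}
\end{equation}
whenever the right side is finite, and
\begin{equation}\label{dualbound}
\Lambda\le\frac{\delta x+C}{A}+\Eh\Theta+C\bigl(K+\|q\|_\infty\sqrt K\bigr).
\end{equation}
The constants depend only on the model and on $\delta$.
\end{lemma}

\begin{proof}
By It\^o's formula, the relative $\Q$-drift of $M_s^2$ is
$$
|b|^2+\int\beta^2d\nu+2\langle q,b\rangle+\int(2\beta+\beta^2)\psi\,d\nu\le CK.
$$
Thus $\EQ D(s)^2\le e^{CK}$. Jensen's inequality gives $\Eh H\le\ln\bigl(A^{-1}\int\EQ[De^H]dm\bigr)$, and \eqref{jensen} follows by the Cauchy--Schwarz inequality. Applying it to $H=\ln D$ and, if $q\neq0$, to $H=\sqrt K\|q\|_\infty^{-1}\int q\,dW^\Q$, we obtain
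\begin{equation}\label{logs}
\Eh\ln D\le CK,\qquad\Eh\ln Z\le\Eh\Theta+C\|q\|_\infty\sqrt K.
\end{equation}

Since $J\ge-1$, we have $\E\int(\Phi^-)^2dm\le C$. The process $ZD$ has bounded second moments, so $\int D\Phi^-dm$ is $\Q$-integrable. The left side of \eqref{wealth} is a $\Q$-local martingale bounded below by $-\int D\Phi^-dm$, and is therefore a supermartingale. Hence
\begin{equation}\label{budget}
A\,\Eh\Phi\le\EQ[D(u)X(u)]\le x+\EQ\int_{s<u}D\Phi^-dm\le x+C.
\end{equation}
The last constant does not depend on the kernel, which is fixed up to time $u$. Finally,
$$
e^{-\Lambda}\ge A\,\Eh\bigl[e^{-\delta\Phi}D^{-1-j}Z^{-1}\bigr]
\ge A\exp\bigl(-\delta\Eh\Phi-(1+j)\Eh\ln D-\Eh\ln Z\bigr).
$$
Together with \eqref{logs} and \eqref{budget}, this proves \eqref{dualbound}.
\end{proof}

\subsection{The exponential utility}
~~\\

The main result is the following. We use the conventions $1/0=\infty$ and $1/\infty=0$.

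\begin{theorem}\label{main}
Assume {\rm(A)}, and let $x\to\infty$.
\begin{enumerate}
\item[(i)] $G(x)/(\ln x)^2\to1/(2\Sigma^2)$.
\item[(ii)] $\liminf G(x)/(\ln x\,\ln\ln x)\ge1/\ln\Pi>0$. Under {\rm(B)}, the limit exists and equals $1/\ln\Pi$.
\item[(iii)] If $\Sigma=0$, then $G(x)/x\to\delta/\bar A$. If in addition $\nu$ is finite, then $G(x)=\delta x/\bar A+O(1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{three}
Assume {\rm(A)}, {\rm(B)} and $\int|z|\nu(dz)<\infty$. Then exactly one of $\Sigma=0$, $0<\Sigma<\infty$ and $\Pi>1$ holds. Accordingly, $G(x)$ is asymptotic to
$$
\frac{\delta x}{\bar A},\qquad\frac{(\ln x)^2}{2\Sigma^2}\qquad\text{or}\qquad\frac{\ln x\,\ln\ln x}{\ln\Pi}.
$$
\end{corollary}

In the market of \cite{GK}, there is an explicit test for whether an affine exponent can give the value up to bounded factors.

\begin{corollary}\label{test}
In the market \eqref{GKmarket}, assume {\rm(A)} and let $\nu$ be finite. Then $G(x)=ax+O(1)$ for some $a>0$ if and only if
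\begin{equation}\label{criterion}
\frac{b(t,s)}{b(t,T)}\,(1+\gamma_I(t,z))\,\beta(t,T,z)\ge\beta(t,s,z)\qquad\text{for all }(t,s)\in\Delta,\ t<T,\ z\in E.
\end{equation}
Otherwise $G(x)=O((\ln x)^2)$.
\end{corollary}

With a compact portfolio constraint, the risky assets make no difference to these logarithmic rates.

\begin{corollary}\label{compact}
Assume {\rm(A)}. Restrict $\theta$ to a fixed bounded subset of $\mathbb R^d$ containing $0$, and write the value as $-e^{-G^\circ(x)}$. If $\max\beta>0$, then
$$
G^\circ(x)\sim\frac{\ln x\,\ln\ln x}{\ln(1+\max\beta)}.
$$
Otherwise $G^\circ(x)/(\ln x)^2\to1/\bigl(2\max_s\int_0^s|b(t,s)|^2dt\bigr)$.
\end{corollary}

The next theorem concerns optimal consumption and legacy. It applies to any optimal strategies, and does not assert that they exist.

\begin{theorem}\label{policy}
Assume {\rm(A)} and fix $0<u<T$. Suppose either that $0<\Sigma_u<\infty$, or that {\rm(B)} holds and $\Pi_u>1$. Put $G_u(x):=(\ln x)^2/(2\Sigma_u^2)$ in the first case and $G_u(x):=\ln x\,\ln\ln x/\ln\Pi_u$ in the second. Let $(\theta^x,c^x,p^x)$ be optimal for the wealth $x$, along a sequence $x\to\infty$. Then, for every $\varepsilon>0$,
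$$
(1-\varepsilon)G(x)\le\delta c^x(t)\le(1+\varepsilon)G_u(x)
$$
outside a subset of $\Omega\times[0,u]$ whose $\mathbb P\otimes dt$-measure tends to zero. The same holds for the legacy $\ell^x$.
\end{theorem}

The upper bounds on the logarithmic scales all rest on one proposition. Its proof constructs martingale measures under which the annuity costs about $x$, with as little entropy as possible. From now on, $L:=\ln x$.

\begin{proposition}\label{shortfall}
Assume {\rm(A)}, and fix $u\in[0,T)$ and $\varepsilon\in(0,1]$. Let $\Lambda^*(x)$ be the supremum of $\Lambda$ in \eqref{Lambda} over $j\in\{0,1\}$, over $\chi$ with $\E\chi\ge\varepsilon$, and over admissible strategies with $J\ge-1$. Then, as $x\to\infty$,
\begin{enumerate}
\item[(a)] $\limsup\Lambda^*(x)/L^2\le1/(2\Sigma_u^2)$;
\item[(b)] under {\rm(B)}, $\limsup\Lambda^*(x)/(L\ln L)\le1/\ln\Pi_u$.
\end{enumerate}
\end{proposition}

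\begin{proof}
All kernels below equal $(q_0,0)$ on $(0,u]$. By the Cauchy--Schwarz inequality,
$$
\EQ[\chi M_s(u)]\ge\frac{(\E\chi)^2}{\E[(Z(u)M_s(u))^{-1}]}\ge C^{-1}.
$$
Consequently $A\ge x/C$, provided that
\begin{equation}\label{target}
\EQ[M_s(s)/M_s(u)\mid\mathcal F_u]\ge x/C\qquad\text{for all $s$ in a fixed interval.}
\end{equation}
The first term on the right of \eqref{dualbound} is then bounded.

\medskip
(a) We may assume that $\Sigma_u>0$. Choose $s_0$ and $n$ such that $a:=\int_u^{s_0}v_n(t,s_0)dt>0$. For $u<t\le s_0$, with $b$, $\beta$ and $\pi_n$ evaluated at $(t,s_0)$, put
$$
q_1:=b-\hat\sigma^\top\pi_n,\qquad\psi_1:=n\ind_{\{|z|>1/n\}}(\beta-\langle\pi_n,\hat\gamma\rangle)^+.
$$
Set both to zero at other times. The first order condition in \eqref{vn} is $\hat\sigma q_1+\int\hat\gamma\psi_1d\nu=0$. Therefore $(q_0+kq_1,k\psi_1)$ is a kernel for each $k>0$, and
$$
\langle q_1,b\rangle+\int\beta\psi_1d\nu
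=\langle q_1,b-\hat\sigma^\top\pi_n\rangle+\int(\beta-\langle\pi_n,\hat\gamma\rangle)\psi_1d\nu
=v_n\ge|q_1|^2.
$$
Fix $a'\in(0,a)$. By continuity in $s$, the right side of \eqref{growth} is at least $e^{ka'-C}$ on an interval that ends at $s_0$ and does not depend on $k$. Thus \eqref{target} holds with $k=L/a'$, and we can take $K=O(L)$.

Let $N'$ be the number of jumps with $|z|>1/n$ during $[0,T]$. Then
$$
\Theta\le\tfrac12ak^2+Ck+N'\ln(Ck).
$$
Under $\Q$, the variable $N'$ is Poisson with mean $O(k)$, so $\Eh N'=O(k)$ by \eqref{jensen}. Now \eqref{dualbound} gives
$$
\Lambda^*(x)\le\frac{a}{2a'^2}L^2+O(L^{3/2}).
$$
Let $a'\uparrow a$. By monotone convergence, the supremum of the possible values of $a$ is $\Sigma_u^2$. This proves (a).

\medskip
(b) We may assume that $\Pi_u>1$. Fix $1<a<\Pi_u$ and choose $u\le t_0\le s_0$ with $\Pi(t_0,s_0)>a$. Since $\beta(t,t,z)=0$, we have $t_0<s_0$.

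{\it Step 1: a jump law that is fair for the traded assets.} For $t\le s_0$ and $\vartheta\in\mathcal L$, let
$$
\phi_0:=\bigl(1+\beta(t,s_0,z)-a-\langle\vartheta,\hat\gamma(t,z)\rangle\bigr)^+,\qquad\Psi(t,\vartheta):=\int\phi_0^2\,d\nu.
$$
For $\vartheta$ in a bounded set, $\phi_0$ vanishes on a fixed neighbourhood of $z=0$, because $a>1$. Hence $\Psi$ is finite and continuous, and it is convex and differentiable in $\vartheta$. If $t_i\to t$, $|\vartheta_i|\to\infty$ and $\vartheta_i/|\vartheta_i|\to\vartheta$, then Fatou's lemma and (B) give
$$
\liminf\frac{\Psi(t_i,\vartheta_i)}{|\vartheta_i|^2}\ge\int\bigl(\langle\vartheta,\hat\gamma(t,z)\rangle^-\bigr)^2d\nu>0.
$$
So minimizers exist and are bounded uniformly in $t$, and $\min_\vartheta\Psi$ is continuous. This minimum is positive at $t_0$, since $a<\Pi(t_0,s_0)$. It is therefore bounded away from zero on some interval $I_1=(t_0,t_1]$ with $t_1<s_0$.

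Evaluate $\phi_0$ at the minimizer of least norm, which is Borel in $t$. For $t\in I_1$, the first order condition gives
$$
\int\hat\gamma\phi_0\,d\nu=0,\qquad\int(1+\beta(t,s_0,z)-a)\phi_0\,d\nu=\int\phi_0^2\,d\nu\ge C^{-1}.
$$
Put $\phi:=\phi_0/\int\phi_0\,d\nu$. This is a bounded probability density which vanishes outside a set $E'=\{|z|>\varepsilon'\}$, with $\varepsilon'>0$. By uniform continuity of $\beta$, there is an interval $I_2\subset(t_1,s_0]$ such that
\begin{equation}\label{phi}
\int\hat\gamma\phi\,d\nu=0,\qquad\int(1+\beta(t,s,z))\phi\,d\nu\ge a\qquad(t\in I_1,\ s\in I_2).
\end{equation}

{\it Step 2: forcing $k$ such jumps.} Let $k:=\lceil L/\ln a\rceil$ and $k':=2k/|I_1|$. Let $N'(t)$ count the points of $N$ in $I_1\times E'$ up to time $t$, stopped when it reaches $k$. Define
$$
\iota(t,z):=\ind_{\{t\in I_1,\ z\in E',\ N'(t-)<k\}},\qquad
\psi:=\iota\,(k'\phi-1),\qquad q:=q_0+\hat\sigma^+\!\int\iota\hat\gamma\,d\nu.
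$$
By \eqref{phi}, this is a kernel, and $\|q\|_\infty\le C$. At most $k$ jumps occur with $\iota=1$, so
\begin{equation}\label{Thetak}
\Theta\le k\ln(Ck)+C.
\end{equation}

We now check \eqref{target}. For $s\in I_2$, consider $\Xi(t):=a^{-N'(t)}M_s(t)/M_s(u)$ on $[u,s]$. By It\^o's formula and \eqref{phi}, its relative $\Q$-drift is
$$
\langle q,b\rangle+\int\iota\Bigl[k'\phi\Bigl(\frac{1+\beta}{a}-1\Bigr)-\beta\Bigr]d\nu\ge-C.
$$
Removing this drift gives $\Xi(s)\ge Z'(s)/C$, where $Z'$ is a positive $\Q$-martingale with $Z'(u)=1$ and the same relative jumps as $\Xi$. Let $d\Q':=Z'(s)d\Q$. On $I_1$, until $N'$ reaches $k$, its $\Q'$-intensity is $k'a^{-1}\int(1+\beta)\phi\,d\nu\ge k'$. Therefore
$$
k\ge\E^{\Q'}[N'(s)\mid\mathcal F_u]\ge k'|I_1|\,\Q'(N'(s)<k\mid\mathcal F_u),
$$
and the last probability is at most $1/2$. It follows that
$$
\EQ[M_s(s)/M_s(u)\mid\mathcal F_u]\ge C^{-1}\E^{\Q'}[a^{N'(s)}\mid\mathcal F_u]\ge a^k/C\ge x/C.
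$$
This is \eqref{target}. By \eqref{dualbound} with $K=O(k)$, and by \eqref{Thetak}, we get $\Lambda^*(x)\le k\ln k+O(k)$. Letting $a\uparrow\Pi_u$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bounds in (i) and (ii) follow from Proposition \ref{shortfall} with $u=0$.

For the lower bound in (i), we may assume that $\Sigma<\infty$. Then $\pi^*$ satisfies the hypotheses of Lemma \ref{primal}. For each $s$ and a.e.\ $t$, we have $y\le0$ and $|y|\le C(1+|\pi^*|)|z|$. When $y\le0$, we also have $e^{Ry}-1-Ry\le\min(R^2y^2,R|y|)$. The jump term in \eqref{Ybound} is therefore at most
$$
CR^2\int\min(|z|^2,|z|/R)\,\nu(dz)=o(R^2).
$$
Thus
\begin{equation}\label{Y2}
Y_R\le\tfrac12\Sigma^2R^2+o(R^2)\qquad(R\to\infty).
\end{equation}
For any $a>\Sigma^2$, the choice $R=L/a$ in \eqref{link} gives $G(x)\ge L^2/(2a)-o(L^2)$.

For the lower bound in (ii), fix $a>\Pi$. Each point of $\Delta$ has a vector $\vartheta$ with $a+\langle\vartheta,\hat\gamma\rangle>1+\beta$ on $E$, and the same vector works near that point. A finite cover of $\Delta$ gives a bounded Borel $\pi=\vartheta/a$ with $1+\langle\pi,\hat\gamma\rangle\ge(1+\beta)/a$. Then $y\le\ln a$ and $|y|\le C|z|$, so $e^{Ry}-1-Ry\le CR^2a^R|z|^2$. Since $a>\Pi$ is arbitrary, \eqref{Ybound} yields
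\begin{equation}\label{Y1}
Y_R\le C_a\,a^R\qquad\text{for all }a>\Pi,\ R\ge1.
\end{equation}
The choice $R=\ln L/\ln a$ in \eqref{link} gives $G(x)\ge L\ln L/\ln a-O(L)$.

For (iii), let $\Sigma=0$ and take $\pi=\pi^*$. The processes $F_s$ and $M_s$ have the same Brownian volatility. Whenever $\bar P(s)<\infty$, their explicit expressions give
$$
\frac{\bar P(s)F_s(s)}{D(s)}=\exp\Bigl(-\int_0^s\!\int y\,N(dt,dz)\Bigr)\ge1.
$$
If $\bar A<\infty$, Lemma \ref{primal} with $g=\bar P/\bar A$ therefore produces payments $\Phi\ge x/\bar A$. Hence
\begin{equation}\label{Y3}
G(x)\ge\delta x/\bar A-C,\qquad Y_R\le R\ln\bar A+C.
\end{equation}
These inequalities are trivial if $\bar A=\infty$.

Conversely, switch off the jumps larger than $\varepsilon$ by using the kernel
$$
\psi=-\ind_{\{|z|>\varepsilon\}},\qquad q=q_0+\hat\sigma^+\int_{|z|>\varepsilon}\hat\gamma\,d\nu.
$$
(The same device gives extremal option prices in \cite{BJ}.) Since $b=\hat\sigma^\top\pi^*$, formula \eqref{growth} shows that $\EQ D(s)$ equals the expression for $\bar P(s)$ with its $\nu$-integral restricted to $|z|>\varepsilon$. Thus $A_\varepsilon:=\EQ\int D\,dm$ increases to $\bar A$ as $\varepsilon\downarrow0$. Under $\Q$, the process $\Theta$ is bounded, so Lemma \ref{dual} gives
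\begin{equation}\label{G3}
G(x)\le\delta x/A_\varepsilon+C_\varepsilon.
\end{equation}
Let $x\to\infty$ and then $\varepsilon\downarrow0$. If $\nu$ is finite, we may take $\varepsilon=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{three}]
Parts (i) and (ii) of Theorem \ref{main} show that $\Sigma<\infty$ and $\Pi>1$ cannot both hold. It remains to show that $\Pi=1$ implies $\Sigma<\infty$. By (B) and compactness, $\min_z\langle\vartheta,\hat\gamma(t,z)\rangle\le-|\vartheta|/C$ for all $t$ and all $\vartheta\in\mathcal L$. In the definition of $\Pi(t,s)$ we may take $\vartheta\in\mathcal L$, and then $|\vartheta|\le Ca$. As $a\downarrow1$, a limit point $\pi$ satisfies $|\pi|\le C$ and $\langle\pi,\hat\gamma\rangle\ge\beta$. So $v$ is bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{test}]
For $t<T$, the only solution of $\hat\sigma^\top\pi=b$ is
$$
\pi=\bigl((T-t)b(t,s)/b(t,T),\,0,\,0\bigr).
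$$
Hence \eqref{criterion} is equivalent to $\Sigma=0$. Apply parts (i) and (iii) of Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{compact}]
The stated limits are those of Theorem \ref{main} for the market with $d=0$, in which (B) holds. The lower bounds follow by taking $\theta=0$. For the upper bounds, use the kernels constructed for that market in Proposition \ref{shortfall}, with $u=0$ and $\chi=1$. They need not satisfy \eqref{kernel} for the actual assets, but the $\Q$-drift of $\hat S$ has norm at most $CK$. Since $\theta$ is bounded, the right side of \eqref{budget} increases by at most $CK\,\EQ\int_0^TD\,dt\le CKA$. This only changes the constant in the term $CK$ of \eqref{dualbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{policy}]
Let $\Phi$ be the optimal payments. Since $G(x)\to\infty$, we have $J\ge-1$ for large $x$. By Markov's inequality, the set $\{\delta\Phi<(1-\varepsilon)G(x)\}$ has $\mathbb P\otimes m$-measure at most $Ce^{-\varepsilon G(x)}$. This proves the lower bounds.

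Suppose that an upper bound fails. Along a subsequence, and for some fixed $\varepsilon'>0$, the sets
$$
B:=\{(\omega,s):\ s<u,\ \delta\Phi>(1+\varepsilon)G_u(x),\ D\ge\varepsilon'\}
$$
then have measure bounded away from zero. Put $\chi:=m(\mathbb T)^{-1}\int\ind_B\,dm$. For $h>0$, keep $\theta$ and replace $\Phi$ by
$$
\Phi-\frac{h\ind_B}{D}+\frac{m(\mathbb T)}{m(\{s\ge u\})}\,\frac{h\chi}{D}\,\ind_{\{s\ge u\}}.
$$
This saves before time $u$ and spends the savings afterwards. By \eqref{wealth}, wealth does not decrease, so the new strategy is admissible. By optimality, the utility gained after $u$ is at most the utility lost before $u$. Divide by $h$ and let $h\downarrow0$, using monotone convergence for the gain and dominated convergence for the loss. We obtain
$$
\E\Bigl[\chi\int_{s\ge u}e^{-\delta\Phi}D^{-1}dm\Bigr]\le C\,\E\int\ind_Be^{-\delta\Phi}dm\le Ce^{-(1+\varepsilon)G_u(x)}.
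$$
This contradicts Proposition \ref{shortfall} with $j=1$.
\end{proof}

\begin{remark}
Theorem \ref{main} is not an effect of the sign constraints. The strategies used for its lower bounds have $c,\ell\ge0$, so these constraints may be added. Its upper bounds use $X\ge0$ only through $\EQ\int D\Phi\,dm\le x$, so borrowing may be allowed subject to these budget inequalities. The proof of (iii) also shows that $\bar A$ is the least capital that can finance $\Phi\ge1$.
\end{remark}

\subsection{The power utility case}
~~\\

The separated form \eqref{Y} always holds. The next theorem shows how large its exponent must be, and hence limits any a priori estimate for a BSDE that represents it.

\begin{theorem}\label{power}
Assume {\rm(A)}, and let $R=-\kappa\to\infty$.
\begin{enumerate}
\item[(i)] $Y_R/R^2\to\Sigma^2/2\in[0,\infty]$.
\item[(ii)] If {\rm(B)} holds and $\Pi>1$, then $Y_R=\Pi^{R+o(R)}$.
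\item[(iii)] If $\Sigma=0$, then $Y_R/R\to\ln\bar A\in(-\infty,\infty]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are \eqref{Y2}, \eqref{Y1} and \eqref{Y3}. Each lower bound follows from \eqref{link} with a suitable $x$.

For (iii), take $x=RA_\varepsilon/\delta$. By \eqref{G3}, $Y_R\ge R\ln A_\varepsilon-C_\varepsilon$. This also gives the lower bound in (i) when $\Sigma=0$.

For (i) with $\Sigma>0$, let $0<a<\Sigma^2$ and $\ln x=aR$. Theorem \ref{main}(i) gives $G(x)\le aR^2/2$ for large $R$. So $Y_R\ge aR^2/2-O(R\ln R)$.

For (ii), let $1<a<\Pi$ and $\ln x=a^R$. Theorem \ref{main}(ii) gives
$$
Y_R\ge\Bigl(1-\frac{\ln a}{\ln\Pi}-o(1)\Bigr)Ra^R.
$$
Let $a\uparrow\Pi$.
\end{proof}

\subsection{Examples}
~~\\

All the examples use the market \eqref{GKmarket}, with a constant $\sigma_r=\sigma>0$ and with $\gamma_I=0$. Except in the last one, $\gamma_S=0$. The other coefficients are arbitrary, subject to (A).

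\begin{example}[Parallel jumps]
Let $\gamma_r=z$ and let $\nu$ be finite. Then $\beta=e^{-z(s-t)}-1$ is convex in $s$ and vanishes at $s=t$. Thus \eqref{criterion} holds, and $G(x)=\delta x/\bar A+O(1)$. This is the convexity argument of Redington \cite{Redington}.
\end{example}

\begin{example}[Decaying jumps]
Let $\gamma_r=ze^{-a(s-t)}$ with $a>0$, and let $\nu$ be finite with $E=[-1,1]$. A bond position that covers all the jumps of the bond of maturity $s$ must match their derivative at $z=0$. In the original units, it must therefore be $(1-e^{-a(s-t)})/(1-e^{-a(T-t)})$, and by convexity this position does cover them. Hence $G(x)\sim(\ln x)^2/(2\Sigma^2)$, where
$$
\Sigma^2=\sigma^2\max_s\int_0^s\Bigl((T-t)\frac{1-e^{-a(s-t)}}{1-e^{-a(T-t)}}-(s-t)\Bigr)^2dt\in(0,\infty).
$$
Any positive rate of decay therefore destroys the linear growth of the previous example.
\end{example}

\begin{example}[Twists]\label{twist}
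Let $\gamma_r=z(2s-t-T)$, so that $1+\beta=e^{z(s-t)(T-s)}$. No traded price jumps, and (B) holds. If $\nu$ is any positive multiple of the point mass at $z_0>0$, then $\ln\Pi=z_0T^2/4$, and
$$
G(x)\sim\frac{4}{z_0T^2}\,\ln x\,\ln\ln x.
$$
By Theorem \ref{main}(ii), no model satisfying (A) has a smaller order of growth. Here $\ln\Pi_u=z_0(T-u)^2/4>0$, so Theorem \ref{policy} applies for every $0<u<T$.
\end{example}

The last two examples show that Corollary \ref{three} needs both of its hypotheses on the jumps.

\begin{example}[Infinite variation]
Take the twists of Example \ref{twist} with $\nu(dz)=|z|^{-1-\alpha}dz$ on $[-1,0)$, where $1<\alpha<2$. Then (B) holds and $\Sigma=0$. We claim that, for large $x$,
$$
C^{-1}(\ln x)^{\alpha/(\alpha-1)}\le G(x)\le C(\ln x)^{\alpha/(\alpha-1)}.
$$
With $\pi=\pi^*$ we have $y=z(s-t)(T-s)\le0$, and \eqref{Ybound} gives $Y_R\le CR^\alpha$ for $R\ge1$. The lower bound follows from \eqref{link}, with $R$ a small multiple of $L^{1/(\alpha-1)}$.

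For the upper bound, use the kernel that switches off the jumps larger than $\varepsilon$. For small $\varepsilon$, it has $\ln A_\varepsilon\ge\varepsilon^{1-\alpha}/C$, $K\le C\varepsilon^{1-\alpha}$, $\|q\|_\infty\le C$ and $\Theta\le C\varepsilon^{-\alpha}$. Apply \eqref{dualbound} with $\varepsilon^{1-\alpha}$ a large multiple of $L$. Thus every power of $\ln x$ above two occurs.
\end{example}

\begin{example}[One-sided asset jumps]
Take the same twists, with $\nu(dz)=dz$ on $[-1,1]$ and $\gamma_S=z^2$. For $t<s<T$, no multiple of $z^2$ dominates $\beta$ near $z=0$, so $\Sigma=\infty$. For each $a>1$, we have $a+\vartheta z^2\ge1+\beta$ when $\vartheta$ is large, so $\Pi=1$. By Theorem \ref{main}, $G(x)$ grows faster than $\ln x\,\ln\ln x$ and more slowly than $(\ln x)^2$.
\end{example}

\section{Conclusion}

Under assumption (A), and for finite jump intensity, an affine exponent describes the exponential utility value up to bounded factors exactly when $\Sigma=0$. Its slope is then $\delta/\bar A$. In every other such market, the exponent is $O((\ln x)^2)$, so no choice of generator can restore a formula that is affine in wealth. For jumps of finite variation satisfying (B), there are exactly three growth rates, and we found the constant in each. The same constants govern power utility at high risk aversion.

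The logarithmic rates arise because the real rate is unbounded below, as it is in \cite{GK}, and the traded assets cannot cover the cost of the annuity. If the rate were bounded below, the money account alone would give linear growth. We have not treated random coefficients, and we do not determine the exact rate in general when $\Sigma=\infty$ and (B) fails, or when $\Sigma=0$ and $\bar A=\infty$.

\end{document}
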